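# Sparse Representation Classification via Balanced Screening for Arbitrary Data and Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse representation classification (SRC) via screening selects training observations by their inner products with the test observation. Its known guarantees need a subspace model, or a blockmodel with an angle condition. We correct the inner products by label-free offsets, so that all observations are selected equally often, and sample at a temperature $\tau$. For this balanced screening we prove an inequality valid for every finite labelled data set in every dimension. The probability of selecting a wrong label is at most the quadratic Bayes risk for the label under Gaussian noise of variance $\tau$, plus four times the best probability of identifying the observation under noise of variance $\tau/4$. Neither variance can be improved.

For i.i.d. data on the sphere, it follows that the selection error is at most twice the margin error of SRC by $\ell 1$, plus any fixed tolerance. This holds at all large sample sizes outside a number of ranges that is bounded independently of the distribution and the dimension. We also prove consistency for every identifiable stochastic blockmodel with degrees of order at least $\sqrt n\log^3 n$. On dense blockmodels the method tolerates adversarial edge changes up to the threshold beyond which no classifier is consistent.

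## 1 Introduction

The sparse representation classifier of Wright et al. [1] writes a test observation as a sparse combination of training observations, found by $\ell 1$ minimization, and returns the class that reconstructs it best. Its theory assumes that the classes occupy well separated subspaces [2]. Experiments have long suggested that both this assumption and the $\ell 1$ step can be dropped [3, 4].

Shen, Chen, Dong and Priebe [5] replaced the $\ell 1$ step by screening, which keeps the observations most correlated with the test observation. They found similar accuracy at a much lower cost. Their guarantee is for stochastic blockmodels in which vertices of one class are closer in angle than vertices of different classes. The results in [6, 7] need conditions of the same kind. Some such condition is unavoidable: Section 4.2 gives a two-block model on which $\ell 1$ minimization makes no errors and screening misclassifies half of the vertices.

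In that example every vertex selects from the same class, an instance of the hubness phenomenon [8]. We show that once such imbalance is removed, screening needs no model. It works whenever Gaussian noise can hide which observation was drawn, while noise of four times the variance still leaves its label visible. Our contributions are the following.

- We bound the leave-one-out error of balanced screening for arbitrary points and labels (Theorem 1). Both noise levels in the bound are optimal. We also show that balance is necessary, and that on every point configuration every classifier must pay an identification term (Theorem 2).
- We compare balanced screening with $\ell 1$ minimization on the same data, with no subspace assumption (Theorem 3). The comparison covers the observations that $\ell 1$ classifies with a fixed margin.
- We remove the angle condition for stochastic blockmodels, and attain the exact breakdown point for adversarial edge changes in dense ones (Theorem 4).

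Balanced neighborhoods have been used before, for instance through $b$-matching [9]. Our selection matrix is the Sinkhorn scaling [10] of the Gaussian kernel with zero diagonal. Landa, Coifman and Kluger [11] proved that this scaling removes independent heteroskedastic noise when $n$ is fixed and the dimension grows. Landa and Cheng [12] treat noisy manifolds. Rigollet and Stromme [13] give dimension-free rates for estimating an entropic coupling. We know of no earlier bound on how well this matrix respects the labels of an arbitrary data set.

Theorem 1 is a finite-sample relative of the Cover–Hart inequality [14]. Competing with classifiers that see Gaussian noise is the smoothed benchmark of Chandrasekaran et al. [15]. Dimension-free learning under such benchmarks, or under margins, is known for suitable concept classes by polynomial regression and random projection [15, 16]. Here the guarantee holds for one label-free ranking of inner products, for all labelings at once.

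Two ideas in the proof have precedents. Conditional independence given a noisy midpoint is the Markov property of the Schrödinger bridge [17], and the midpoint density also appears in [18]. For lattices, Gaussian sums were compared with decoding probabilities at two noise levels by Chung et al. [19].

## 2 Background and Definitions

The data are $x_1,\dots,x_n\in\mathbb R^m$, $n\ge3$, with labels $y_1,\dots,y_n\in[K]$, $K\ge2$. They are deterministic unless we say otherwise. As in [5], the criterion is the leave-one-out error: $y_i$ is predicted from all the vectors and all the other labels. For i.i.d. data its expectation is the usual error probability with $n-1$ training pairs. We write $\|\cdot\|$ for the Euclidean norm and $e_k$ for the $k$th basis vector of $\mathbb R^K$.

### SRC by $\ell 1$ and by Screening

Let $D$ be a dictionary of labelled unit columns, and let $x$ be a unit vector with label $y$. We use the penalized form of SRC by $\ell 1$. It minimizes
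$$F(\beta)=\tfrac12\|x-D\beta\|^2+\lambda\|\beta\|_1$$
and returns the $k$ that minimizes $\|x-D_k\beta_k\|$, where the subscript restricts to class $k$.

**Definition (Margin).** The observation $x$ has *margin* $\delta$ if every $\beta$ with $F(\beta)\le\min F+\delta$ satisfies
$$\|x-D_k\beta_k\|^2>\|x-D_y\beta_y\|^2+\delta\qquad\text{for all }k\ne y.$$
The *margin error* $L^{\ell1}_{\lambda,\delta}$ is the fraction of the $x_i$ that lack margin $\delta$ when the dictionary consists of the other $n-1$ observations.

Thus $x$ has a margin when every sufficiently accurate solver classifies it correctly with some room to spare.

SRC via screening [5] instead keeps the $s$ columns with the largest inner products with $x$. It regresses $x$ on them and returns the class whose fitted part makes the smallest angle with $x$. We take the candidates to be the classes present among the kept columns.

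### Stochastic Blockmodels

**Definition (Directed SBM).** Fix a prior $\rho$ with positive entries and a matrix $V\in[0,1]^{K\times K}$, and let $\theta=\theta_n\in(0,1]$. The labels are i.i.d. from $\rho$. Given the labels, the entries $A(j,i)$ are independent Bernoulli variables with means $\theta V(y_j,y_i)$. The vector $x_i$ is column $i$ of $A$ scaled to unit norm, and a zero column is left as zero. The model is *identifiable* if the columns of $V$ are distinct and nonzero, and *dense* if $\theta=1$.

### Contamination Schemes

The first scheme is only a benchmark. The algorithm never adds this noise.

**Definition (Gaussian Contamination).** Let $I$ be uniform on $[n]$, let $\zeta$ be an independent standard normal vector, and put $Q_v=x_I+\sqrt v\,\zeta$. Define
$$R(v)=\inf_f P\{f(Q_v)\ne y_I\},\qquad G(v)=\inf_h E\|e_{y_I}-h(Q_v)\|^2,\qquad T(v)=\sup_f P\{f(Q_v)=I\}.$$
The functions $f$ and $h$ are arbitrary measurable maps and may depend on the whole labelled data set.

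Here $R$ is the Bayes error of the noisy problem and $G$ is its quadratic Bayes risk. Taking $h=e_f$ shows that $G\le 2R$. The quantity $T$ is the best probability of identifying the observation. If $p_{i,v}$ is the density of $N(x_i,v\mathrm I)$, then $nT(v)=\int\max_i p_{i,v}$.

**Definition (Adversarial Contamination).** An $(\omega,\eta)$-adversary sees $A$ and the labels. It changes at most $\omega n$ entries in each column. It then replaces the columns and labels of at most $\eta n$ vertices arbitrarily. The columns are normalized afterwards.

Setting a class-dependent set of at most $\omega n$ coordinates to zero, as in [5], is a special case with $\eta=0$.

## 3 Main Results

We first describe the algorithm and its error bound, and then apply the bound to $\ell 1$ minimization and to blockmodels. The proofs are in the Appendix.

### 3.1 SRC via Balanced Screening

For each $\tau>0$ there are unique offsets $\phi_1,\dots,\phi_n$ such that the symmetric matrix
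$$B_{ij}=\exp\Big(\frac{x_i^Tx_j-\phi_i-\phi_j}{\tau}\Big)\quad(i\ne j),\qquad B_{ii}=0,$$
has all row sums equal to one [11, Lemma 1]. They are computed by Sinkhorn iterations, each costing $O(n^2)$ once the inner products are known. One scaling serves all $n$ leave-one-out problems. We treat the offsets as exact.

> **Algorithm 1. SRC via balanced screening**
>
> **Input:** The vectors $x_1,\dots,x_n$, a test index $i$, the other labels, a temperature $\tau$ and a sparsity level $s$.
>
> **Balancing:** Compute $B$.
>
> **Screening:** Draw $s$ indices independently from row $i$ of $B$. Let $\widehat{\mathcal X}$ hold the corresponding vectors.
>
> **Regression:** Set $\hat\beta=\widehat{\mathcal X}^{+}x_i$, using the Moore–Penrose inverse.
>
> **Classification:** Among the classes present in $\widehat{\mathcal X}$, choose $k$ to minimize the angle between $x_i$ and $\widehat{\mathcal X}_k\hat\beta_k$. The angle with a zero vector is $\pi/2$, and ties are broken by a fixed rule.
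>
> **Output:** The class $k$.

The central quantity is the *selection error*
$$\mathcal E=\frac1n\sum_{i,j}B_{ij}\mathbf 1\{y_i\ne y_j\}.$$
Algorithm 1 is correct whenever all $s$ draws have the right label. Its leave-one-out error, averaged over the draws, is therefore at most $s\mathcal E$, with equality for $s=1$. The same holds with any other regression step. By Markov's inequality, a plurality vote of the draws has error at most $2\mathcal E$ for every $s$.

Row $i$ of $B$ is a mixture of uniform distributions on the top-ranked indices for the score $x_i^Tx_j-\phi_j$. So $\mathcal E$ is also the expected fraction of wrong labels under ordinary top-$s$ screening with these scores and a suitable random $s$.

### 3.2 An Error Bound for Every Data Set

**Theorem 1.** *For all points $x_1,\dots,x_n$, all labels and all $\tau>0$,*
$$\mathcal E\le G(\tau)+4T(\tau/4)\le 2R(\tau)+4T(\tau/4).\tag{1}$$
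*The weighted votes $\hat p_i=\sum_jB_{ij}e_{y_j}$ satisfy*
$$\frac1n\sum_i\|e_{y_i}-\hat p_i\|^2\le G(\tau)+12\,T(\tau/4).\tag{2}$$
*More generally, suppose that points $a_i$ and numbers $c_i$ satisfy $|x_i^Tx_j-a_i^Ta_j-c_i-c_j|\le\epsilon\tau$ for all $i\neq j$. Let $G_a$ and $T_a$ be defined with the $a_i$ in place of the $x_i$. Then*
$$\mathcal E\le e^{2\epsilon}\big(G_a(\tau)+4T_a(\tau/4)\big).\tag{3}$$
*Finally, if all $\|x_i\|\le1$, then $T(\tau/4)\le e^{2/\tau}/\sqrt n$. In particular, at $\tau=8/\log n$,*
$$\mathcal E\le 2R(\tau)+4n^{-1/4}.\tag{4}$$

Inequality (4) involves neither the dimension nor the number of classes. If any classifier, however complicated, tolerates noise of variance $8/\log n$ per coordinate, then balanced screening selects the right class for most observations. Inequality (3) lets us disregard noise already present in the data, provided that it barely changes the off-diagonal inner products.

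Section 4.1 shows that the two variances in the first inequality of (1) are optimal. The next theorem shows that the other ingredients are also needed.

**Theorem 2.** *Fix any points $x_1,\dots,x_n$.*

*(a) Let $\tilde p_i$ be any predictions such that $\tilde p_i$ does not use $y_i$. For each $v>0$ there is a labeling with*
$$\frac1n\sum_i\|e_{y_i}-\tilde p_i\|^2\ge G(v)+\tfrac12T(v)^2.$$

*(b) Let $P$ be a row-stochastic matrix with zero diagonal, and let $0<\alpha\le1$. Suppose that the selection error of $P$ is at most $2R(\tau)+\alpha$ for every two-class labeling. Then*
$$\frac1n\sum_j\Big|\sum_iP_{ij}-1\Big|\le6\sqrt\alpha.$$

*(c) If all $\|x_i\|\le1$, then $R(v)\le\mathcal E+\sqrt v/(2\tau)$ for every labeling and every $v>0$.*

Part (a) and (2) give an optimality statement on each individual point configuration. Suppose that some method, which may use the other labels in any way, has quadratic loss at most $G(\tau/4)+\alpha$ for all labelings. Then the balanced votes have loss at most $G(\tau)+12\sqrt{2\alpha}$ for all labelings.

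By (b), only nearly balanced selections can obey a bound like (4). By (c), a small selection error in turn implies tolerance to Gaussian noise, although of a smaller variance.

### 3.3 Comparison with $\ell 1$ Minimization

SRC by $\ell 1$ reads a unit vector $x$ only through $D^Tx$. Given a dictionary $D$ of $n_0$ unit columns and a rule $f:\mathbb R^{n_0}\to[K]$, call $x_i$ *$\xi$-stable* if $f(c)=y_i$ whenever $\|c-D^Tx_i\|_\infty\le\xi$.

**Theorem 3.** *Let the $x_i$ be unit vectors, let $\tau=8/\log n$, and let $\xi,\lambda,\delta,\alpha\in(0,1]$. Put $\kappa=(\lambda\delta)^2/512$.*

*(a) For any $D$ and $f$ as above, let $U$ be the fraction of observations that are not $\xi$-stable. Then*
$$\mathcal E\le2U+8n_0\,n^{-\xi^2/16}.$$

*(b) Let $S\subset[n]$ have $n_0\ge1$ elements. For $i\notin S$, let $\Delta_i$ be the increase in $\min F$ for $x_i$ when its leave-one-out dictionary is cut down to $S$. Put $\Delta=\frac1n\sum_{i\notin S}\Delta_i$. Then*
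$$\mathcal E\le2L^{\ell1}_{\lambda,\delta}+4\Delta/\delta+10n_0\,n^{-2\kappa}.$$

*(c) Let the pairs $(x_i,y_i)$ be i.i.d. from any distribution. Then*
$$E[\mathcal E]\le2E\big[L^{\ell1}_{\lambda,\delta}\big]+\alpha$$
*for all $n\ge(40/\alpha)^{1/\kappa}$ outside at most $4/(\alpha\delta)$ intervals of the form $[N,N^{1/\kappa}]$.*

By (a), polynomially many observations suffice to come within a factor two of any stable rule built on $n_0$ of them. Section 4.3 shows that the order $\xi^{-2}$ of the exponent is optimal.

In (c) both methods use the same sample. The positions of the exceptional intervals depend on the distribution, but the bounds on their number and form do not. The comparison goes in one direction only, and we have not optimized its constants.

### 3.4 Consistency Under Stochastic Blockmodels

For an identifiable SBM define
$$\omega^*=\frac12\min_{k\ne l}\sum_{r=1}^K\rho_r\,|V(r,k)-V(r,l)|>0.$$

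**Theorem 4.** *Consider any identifiable SBM.*

*(a) Suppose that $n\theta\ge\sqrt n\log^3n$. Let $\tau=\hat\theta/\log^2n$, where $\hat\theta$ is the observed edge density. Then $\mathcal E=O(1/n)$ with probability tending to one. Hence the error of Algorithm 1 tends to zero for every $s=o(n)$, including $s=\lfloor n/\log n\rfloor$.*

*(b) Suppose that $\theta=1$, $\omega<\omega^*$ and $\tau=8/\log n$. There is $c>0$ such that, with probability tending to one, every $(\omega,\eta)$-contamination satisfies*
$$\mathcal E\le2\eta+O(n^{-c}),$$
*where $\mathcal E$ refers to the observed labels. For $\eta=0$, the error of Algorithm 1 tends to zero whenever $s=o(n^c)$.*

*(c) Suppose that $\theta=1$ and $\omega^*<\omega\le1$. There is an $(\omega,0)$-adversary against which every classifier has expected leave-one-out error bounded away from zero as $n\to\infty$. This holds even if the classifier knows the model and sees the whole contaminated graph.*

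Part (a) replaces the angle condition of [5] by identifiability. Parts (b) and (c) show that balanced screening has the best possible breakdown point, although it uses no knowledge of $V$, $K$, $\omega$ or the labels.

## 4 Examples

The following examples mark the limits of the results. They are calculations, and we report no simulations.

### 4.1 The Two Noise Levels

Take $\tau=1$. Both configurations below lie on spheres, so they can be moved to the unit sphere by translating and by rescaling the points together with $\sqrt\tau$. Both have transitive symmetry groups. By uniqueness of the scaling, $B_{ij}$ is then proportional to $e^{-\|x_i-x_j\|^2/2}$ for $i\ne j$.

*The term $G(\tau)$ cannot be replaced by $G(c\tau)$ with $c<1$.* Put half of the points at $\gamma/2$ and half at $-\gamma/2$, labelled by sign. Then $T\le2/n$, and as $n\to\infty$,
$$\mathcal E\to\frac1{1+e^{\gamma^2/2}}=\frac12-\frac{\gamma^2}8+O(\gamma^4).$$
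On the other hand,
$$G(c)=\frac12-\frac12E\tanh^2\frac{\gamma Q_c}{2c}=\frac12-\frac{\gamma^2}{8c}+O(\gamma^4),$$
which is smaller when $\gamma$ is small.

*The term $T(\tau/4)$ cannot be replaced by $T(c\tau)$ with $c>1/4$, whatever constants multiply the two terms.* For $b\in\{0,1\}^r$ let $\chi(b)\in\{0,1\}$ be its parity. Take the $2^r$ points $(\gamma b,\gamma'\chi(b))$, labelled by parity. Fix $c'\in(1/4,c)$, set $r=\lfloor e^{\gamma^2/(8c')}\rfloor$ and $t=e^{-\gamma^2/2}$, and let $\gamma\to\infty$. Then $rt\to0$.

In each row, the kernel weight on the other class is at least $rt\,e^{-\gamma'^2/2}$. The weight on the same class is at most $\cosh(rt)-1$. Hence $\mathcal E\to1$ for each fixed $\gamma'$. Writing $\Phi$ for the normal distribution function, we have
$$G(1)\le2\Phi(-\gamma'/2),\qquad T(c)\le2\,\Phi\big(\gamma/(2\sqrt c)\big)^r\to0.$$
The second bound holds because the configuration is a subset of $\{0,\gamma\}^r\times\{0,\gamma'\}$, for which $\int\max_ip_{i,c}$ factorizes. The first bound is arbitrarily small for large $\gamma'$.

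### 4.2 Screening Without Offsets

Take the dense SBM with $\rho=(1/2,1/2)$ and
$$V=\begin{bmatrix}0.1&0.2\\0.2&0.9\end{bmatrix}.$$
By (8) in the Appendix, $x_i^Tx_j\to\Gamma_{y_iy_j}$ in probability, uniformly over $i\ne j$, where
$$\Gamma_{11}=\tfrac16,\qquad\Gamma_{12}=\tfrac{2}{\sqrt{33}},\qquad\Gamma_{22}=\tfrac{17}{22}.$$
Since $\Gamma_{12}>\Gamma_{11}$, ordinary screening with $s=o(n)$ gives each vertex of class 1 only vertices of class 2. Its error is at least $1/2-o(1)$.

Now consider $\ell 1$ minimization for a vertex of class $y$. Let $b\in\mathbb R^2$ hold the class sums of $\beta$. Uniformly over bounded $\|\beta\|_1$,
$$\|x-D\beta\|^2=1-\Gamma_{yy}+(b-e_y)^T\Gamma(b-e_y)+\sum_j(1-\Gamma_{y_jy_j})\beta_j^2+o(1).$$
Uniform weights on class $y$ give $F=(1-\Gamma_{yy})/2+\lambda+o(1)$. Any $\beta$ within $\delta$ of the minimum has $\|\beta\|_1\le(1/2+\delta)/\lambda$. As $\Gamma$ is positive definite, such a $\beta$ satisfies $\|b-e_y\|^2+\|\beta\|^2=O(\lambda+\delta)$.

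Apply the same expansion to each class part of $\beta$. The squared residual is $1-\Gamma_{yy}+O(\lambda+\delta)$ for class $y$, and at least $1-O(\sqrt{\lambda+\delta})$ for the other class. So for small fixed $\lambda$ and $\delta$ we have $L^{\ell1}_{\lambda,\delta}=0$ with probability tending to one. Ordinary screening therefore stays behind $\ell 1$ however large $n$ is, while balanced screening is consistent by Theorem 4.

### 4.3 The Exponent in Theorem 3(a)

We use the codes of Kautz and Singleton [20]. Let $r\ge3$ be odd and let $p\ge r$ be prime. The dictionary consists of $n_0=rp$ orthonormal vectors $d_{t,z}$ with $t\in[r]$ and $z\in\mathbb F_p$. For each polynomial $q$ over $\mathbb F_p$ of degree at most $(r-1)/2$, take the observation $r^{-1/2}\sum_td_{t,q(t)}$. Two observations share fewer than $r/2$ atoms.

Give the atoms independent random signs, and label each observation by the majority sign of its atoms. Thresholding $D^Tx$ recovers the atoms, so $U=0$ for $\xi=1/(3\sqrt r)$. The number of observations is
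$$n=p^{(r+1)/2}\ge n_0^{1/(36\xi^2)}.$$

The correlation of two labels is the sum of the squared Fourier coefficients of majority over subsets of the shared atoms. These coefficients depend only on the size of the subset, and the empty set has coefficient zero. For each positive size, fewer than half of the subsets lie among the shared atoms. So the correlation is below $1/2$, and the labels differ with probability above $1/4$. Hence every label-free selection matrix with zero diagonal has selection error above $1/4$ for some choice of signs.

## 5 Conclusion

One offset per observation gives screening an error bound that holds for all data, with optimal noise levels. The bound yields a distribution-free comparison with $\ell 1$ minimization under a margin. It also gives consistency for blockmodels without an angle condition, and the optimal breakdown point in the dense case.

Our analysis of Algorithm 1 uses the regression step only through the labels it can return, which costs the factor $s$. It remains open when least squares avoids this factor, and whether Theorem 4(b) has an analogue for sparse graphs.

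## Appendix: Proofs

### Theorem 1

We need two lemmas. In both, the $a_i$ are arbitrary points, the $u_i$ are arbitrary positive numbers, and
$$W_{ij}=u_iu_j\,e^{-\|a_i-a_j\|^2/(2\tau)},\qquad r_i=\sum_jW_{ij}.$$
The diagonal entries $W_{ii}=u_i^2$ are included.

**Lemma 1.** *For all vectors $f_i\in\mathbb R^K$ and every measurable $h$,*
$$\sum_i\frac1{r_i}\Big\|\sum_jW_{ij}(f_i-f_j)\Big\|^2\le\frac12\sum_{i,j}W_{ij}\|f_i-f_j\|^2\le\sum_ir_i\,E\|f_i-h(a_i+\sqrt\tau\zeta)\|^2.$$

*Proof.* Draw a pair $(I,J)$ with probabilities proportional to $W_{ij}$, independently of $\zeta$. Put $Z=a_I+a_J+\sqrt\tau\zeta$. By the parallelogram law,
$$\|a_i-a_j\|^2+\|z-a_i-a_j\|^2=\|z\|^2+2(\|a_i\|^2-z^Ta_i)+2(\|a_j\|^2-z^Ta_j).$$
The joint density of $(I,J,Z)$ is therefore proportional to
$$e^{-\|z\|^2/(2\tau)}\,w_i(z)\,w_j(z),\qquad w_i(z)=u_i\,e^{(z^Ta_i-\|a_i\|^2)/\tau}.$$
So $I$ and $J$ are i.i.d. given $Z$. With $\bar f(Z)=E(f_I\mid Z)$, this gives
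$$\tfrac12E\|f_I-f_J\|^2=E\|f_I-\bar f(Z)\|^2.$$

Conditional independence also gives $\bar f(Z)=E(f_I\mid Z,J)$. Thus $\bar f(Z)$ is the best predictor of $f_I$ among all functions of $(Z,J)$. One such function is $h(Z-a_J)=h(a_I+\sqrt\tau\zeta)$, so
$$E\|f_I-\bar f(Z)\|^2\le E\|f_I-h(a_I+\sqrt\tau\zeta)\|^2.$$
Next, $E(f_J\mid I)=E(\bar f(Z)\mid I)$. Jensen's inequality then gives
$$E\|f_I-E(f_J\mid I)\|^2\le E\|f_I-\bar f(Z)\|^2.$$
Multiplying the last three displays by $\sum_ir_i$ proves both inequalities. ∎

**Lemma 2.** $\sum_iu_i^2/r_i\le nT_a(\tau/4)$.

*Proof.* Let $\psi_i$ be the square root of the density of $N(a_i,(\tau/4)\mathrm I)$, and put $\Psi=\sum_ju_j\psi_j$. Completing the square gives $\int\psi_i\psi_j=e^{-\|a_i-a_j\|^2/(2\tau)}$. Hence $\int\psi_i\Psi=r_i/u_i$. By the Cauchy–Schwarz inequality,
$$1=\Big(\int\psi_i^2\Big)^2\le\frac{r_i}{u_i}\int\frac{\psi_i^3}{\Psi}.$$
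The functions $u_i\psi_i/\Psi$ sum to one, so
$$\sum_i\frac{u_i^2}{r_i}\le\int\sum_i\frac{u_i\psi_i}{\Psi}\,\psi_i^2\le\int\max_i\psi_i^2=nT_a(\tau/4).\qquad∎$$

*Proof of (3) and (1).* Put $b=e^\epsilon$ and $u_i=\exp\{(\|a_i\|^2/2+c_i-\phi_i)/\tau\}$. The hypothesis gives $b^{-1}W_{ij}\le B_{ij}\le bW_{ij}$ for $i\ne j$. Hence $r_i\le b+u_i^2$.

Let $H=\{i:u_i^2>b\}$ and $\sigma=\sum_{i\notin H}u_i^2$. By Lemma 2,
$$|H|+\frac\sigma b\le2\sum_i\frac{u_i^2}{b+u_i^2}\le2nT_a(\tau/4).\tag{5}$$

The infimum in $G_a(\tau)$ is attained by the posterior mean $h$, which takes values in the probability simplex. The numbers $E\|e_{y_i}-h(a_i+\sqrt\tau\zeta)\|^2$ are therefore at most 2, and they sum to $nG_a(\tau)$.

Apply Lemma 1 to the indices outside $H$, with $f_i=e_{y_i}$. Their row sums satisfy $r_i'\le b+u_i^2$, so
$$\sum_{i,j\notin H}W_{ij}\mathbf 1\{y_i\ne y_j\}\le b\,nG_a(\tau)+2\sigma.\tag{6}$$
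Since $B$ is doubly stochastic, the pairs that meet $H$ have total $B$-weight at most $2|H|$. By (6) and then (5),
$$n\mathcal E\le2|H|+b^2nG_a(\tau)+2b\sigma\le b^2n\big(G_a(\tau)+4T_a(\tau/4)\big).$$
This is (3). Taking $a_i=x_i$, $c_i=0$ and $\epsilon=0$ gives (1).

*Proof of (2).* Keep the last choice, so that $b=1$. For $i\notin H$ put
$$z_i=\sum_{j\notin H}B_{ij}(e_{y_i}-e_{y_j}),\qquad t_i=\sum_{j\in H}B_{ij}.$$
Then $\|z_i\|\le\sqrt2(1-t_i)$ and $\|e_{y_i}-\hat p_i-z_i\|\le\sqrt2\,t_i$. It follows that
$$\|e_{y_i}-\hat p_i\|^2\le\|z_i\|^2+4t_i.$$
Also $1-1/r_i'\le r_i'-1\le u_i^2$, so $\|z_i\|^2\le\|z_i\|^2/r_i'+2u_i^2$. The first inequality of Lemma 1 and (6) now give
$$\sum_{i\notin H}\|z_i\|^2\le nG(\tau)+4\sigma.$$
We have $\sum_{i\notin H}t_i\le|H|$, and each $i\in H$ has loss at most 2. The total loss is thus at most $nG(\tau)+4\sigma+6|H|$, and (5) gives (2).

*Proof of (4).* Let $\Lambda_i$ be the likelihood ratio of $N(x_i,v\mathrm I)$ with respect to $N(0,v\mathrm I)$. Under the latter law, $E\Lambda_i^2=e^{\|x_i\|^2/v}\le e^{1/v}$. Hence
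$$nT(v)=E\max_i\Lambda_i\le\Big(\sum_iE\Lambda_i^2\Big)^{1/2}\le\sqrt n\,e^{1/(2v)}.$$
Set $v=\tau/4$ and use (1). ∎

### Theorem 2

(a) Draw the labels independently and uniformly from $[K]$. Since $\tilde p_i$ is independent of $y_i$, its expected loss is at least $1-1/K$.

Let $\pi_j=P(I=j\mid Q_v)$, which does not depend on the labels. For each labeling,
$$G(v)=1-E\Big\|\sum_j\pi_je_{y_j}\Big\|^2.$$
The mean of this over labelings is $(1-1/K)\big(1-E\sum_j\pi_j^2\big)$. Moreover,
$$E\sum_j\pi_j^2\ge\big(E\max_j\pi_j\big)^2=T(v)^2.$$
The mean excess loss over $G(v)$ is therefore at least $(1-1/K)T(v)^2\ge T(v)^2/2$. Some labeling attains at least the mean.

(b) Let $C_j=\sum_iP_{ij}$ and $S=\{j:C_j>1\}$. Form $S'$ by keeping each element of $S$ independently with probability $t=\sqrt{\alpha/2}$. Label the observations by membership in $S'$. A constant classifier shows that $R(\tau)\le|S'|/n$, so the hypothesis gives
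$$|S'|+\sum_{j\in S'}C_j-2\sum_{i,j\in S'}P_{ij}\le2|S'|+\alpha n.$$
Take expectations. Because the diagonal of $P$ is zero,
$$t\sum_{j\in S}(C_j-1)\le2t^2n+\alpha n=2\alpha n.$$
Since $\sum_jC_j=n$, we conclude that
$$\sum_j|C_j-1|=2\sum_{j\in S}(C_j-1)\le4\sqrt{2\alpha}\,n\le6\sqrt\alpha\,n.$$

(c) For $q\in\mathbb R^m$, let $\nu_q$ be the distribution on $[n]$ with $\nu_q(j)\propto e^{(q^Tx_j-\phi_j)/\tau}$. Consider the randomized classifier that returns the label of a draw from $\nu_q$. The distribution $\nu_{x_i}$ is a mixture of the point mass at $i$ and row $i$ of $B$. So the average error of this classifier at the points $x_i$ is at most $\mathcal E$.

Now let $q=x_i+\sqrt v\zeta$ and $t_j=\sqrt v\,\zeta^Tx_j/\tau$. Then
$$\mathrm{KL}(\nu_{x_i}\,\|\,\nu_q)=\log\sum_j\nu_{x_i}(j)e^{t_j}-\sum_j\nu_{x_i}(j)t_j.$$
By Jensen's inequality its expectation is at most $v/(2\tau^2)$. By Pinsker's inequality the expected total variation distance is at most $\sqrt v/(2\tau)$. The classifier therefore has error at most $\mathcal E+\sqrt v/(2\tau)$ on $Q_v$, and no randomized classifier has error below $R(v)$. ∎

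### Theorem 3

(a) Only the values of $f$ on the finitely many boxes around stable observations matter, so we may take $f$ to be measurable. Each coordinate of $\sqrt\tau D^T\zeta$ has variance $\tau$. The classifier $q\mapsto f(D^Tq)$ thus shows that
$$R(\tau)\le U+2n_0e^{-\xi^2/(2\tau)}=U+2n_0n^{-\xi^2/16}.$$
Insert this in (4) and use $n^{-1/4}\le n_0n^{-\xi^2/16}$.

(b) We first show that for each dictionary $D$ there is a single rule $f$ under which margin $\delta'\le1$ implies $\xi$-stability, where $\xi=\lambda\delta'/2$. For $c\in\mathbb R^{n_0}$ put
$$F_c(\beta)=\tfrac12-c^T\beta+\tfrac12\|D\beta\|^2+\lambda\|\beta\|_1.$$
When $F_c$ has a minimizer, choose one and call it $\beta^c$. Let $f(c)$ minimize the score
$$1-2c_k^T\beta^c_k+\|D_k\beta^c_k\|^2\tag{7}$$
over $k$. Define $f$ arbitrarily elsewhere.

Suppose that $x$ has margin $\delta'$ and $\|c-D^Tx\|_\infty\le\xi$. Then $|F_c(\beta)-F(\beta)|\le\xi\|\beta\|_1$, and so $F_c(\beta)\ge\lambda\|\beta\|_1/2$. Hence $\beta^c$ exists, and comparison with $\beta=0$ gives $\|\beta^c\|_1\le1/\lambda$. Likewise a minimizer of $F$ has $\ell 1$ norm at most $1/(2\lambda)$. Therefore
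$$F(\beta^c)\le\min F+\frac{3\xi}{2\lambda}\le\min F+\delta'.$$
By the margin, the true class has a smaller squared residual at $\beta^c$ than every other class, by more than $\delta'$. Replacing the squared residuals by the scores (7) changes each such difference by at most $2\xi\|\beta^c\|_1\le\delta'$. So $f(c)=y$, as claimed.

Now let $D$ consist of the observations in $S$. Suppose that $i\notin S$ has margin $\delta$ for its full dictionary and that $\Delta_i\le\delta/2$. A vector within $\delta/2$ of the minimum for $D$, extended by zeros, is within $\delta$ of the minimum for the full dictionary. So $x_i$ has margin $\delta/2$ for $D$, and it is $\xi$-stable with $\xi=\lambda\delta/4$. By Markov's inequality,
$$U\le L^{\ell1}_{\lambda,\delta}+2\Delta/\delta+n_0/n.$$
Since $\xi^2/16=2\kappa$, part (a) gives the result.

(c) Let $M(k)$ be the expectation of $\min F$ for a test point and an independent sample of $k$ dictionary columns. The function $M$ is nonincreasing, with values in $[0,1/2]$. Apply (b) with $S$ equal to the first $\lceil n^\kappa\rceil$ indices. This gives
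$$E[\mathcal E]\le2E\big[L^{\ell1}_{\lambda,\delta}\big]+\frac4\delta\big(M(\lceil n^\kappa\rceil)-M(n)\big)+20n^{-\kappa}.$$
The last term is at most $\alpha/2$ in the stated range of $n$. Call $n$ in this range *bad* if $M(\lceil n^\kappa\rceil)-M(n)>\alpha\delta/8$. The claimed inequality holds for every $n$ that is not bad.

Let $N_1$ be the smallest bad integer, and let $N_{j+1}$ be the smallest bad integer exceeding $N_j^{1/\kappa}$. The intervals $[N_j,N_j^{1/\kappa}]$ cover all bad integers. The intervals $[\lceil N_j^\kappa\rceil,N_j]$ are disjoint, and $M$ falls by more than $\alpha\delta/8$ across each one. So there are at most $4/(\alpha\delta)$ of them. ∎

### Theorem 4

(a) Condition on the labels. Their frequencies $\hat\rho$ tend to $\rho$ in probability. Put
$$d_k=\sum_r\hat\rho_rV(r,k),\qquad\mu_k=\Big(\sqrt{\hat\rho_r/d_k}\;V(r,k)\Big)_{r\in[K]},\qquad a_i=\sqrt\theta\,\mu_{y_i}.$$
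Each column sum of $A$, and each inner product of two distinct columns, is a sum of independent Bernoulli variables. By Bernstein's inequality and a union bound, with probability tending to one they all satisfy
$$\sum_lA(l,i)=n\theta d_{y_i}+O\big(\sqrt{n\theta\log n}\big),$$
$$\sum_lA(l,i)A(l,j)=n\theta^2\sum_r\hat\rho_rV(r,y_i)V(r,y_j)+O\big(\sqrt{n\theta^2\log n}\big).$$
Since $n\theta^2\ge\log^6n$, it follows that
$$\max_{i\ne j}|x_i^Tx_j-a_i^Ta_j|=O\big(\theta\log^{-5/2}n\big).\tag{8}$$
Also $\hat\theta/\theta$ tends to a positive constant. So (3) applies with $c_i=0$ and $\epsilon=o(1)$.

The limits of the $\mu_k$ are distinct. Indeed, equality for $k$ and $l$ gives $V(\cdot,k)=tV(\cdot,l)$, where $t^2$ is the limit of $d_k/d_l$. But then $d_k/d_l=t$, so $t=1$, contrary to identifiability.

Thus the $a_i$ take $K$ values whose pairwise distances are of order $\sqrt\theta$. This gives $T_a\le K/n$. Classifying by the nearest of these values gives $G_a(\tau)\le2Ke^{-c\log^2n}$ for some $c>0$. Now (3) yields $\mathcal E=O(1/n)$.

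(b) Let $\mathbf 1_r$ be the indicator vector of the true class $r$. The *profile* of a binary column $z$ is $\pi=(\mathbf 1_r^Tz/n)_{r\in[K]}$. Put $\pi^k=(\rho_rV(r,k))_{r\in[K]}$, so that $\|\pi^k-\pi^l\|_1\ge2\omega^*$ for $k\ne l$. Let $t=(\omega^*-\omega)/6$.

By Hoeffding's inequality, with probability tending to one every original column has a profile within $\ell 1$ distance $3t$ of $\pi^{y_i}$. On this event, under any contamination, every column that was not replaced has a profile within $\omega+3t=\omega^*-3t$ of $\pi^{y_i}$.

For $q\in\mathbb R^n$ define
$$\psi(q)=\big(\mathbf 1_r^Tq/\sqrt n\big)_{r\in[K]},\qquad\hat\pi(q)=\|\psi(q)\|_1\,\psi(q).$$
If $x$ is a normalized binary column with profile $\pi$, then $\|\psi(x)\|_1=\|\pi\|_1^{1/2}\le1$ and $\hat\pi(x)=\pi$. This also holds for a zero column. Put $w=\psi(\sqrt\tau\zeta)$. When $\|w\|_1<t$,
$$\|\hat\pi(x+\sqrt\tau\zeta)-\pi\|_1\le\|w\|_1(2+\|w\|_1)<3t.$$
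In that case, for a column that was not replaced, the $\pi^k$ nearest to $\hat\pi(x_i+\sqrt\tau\zeta)$ is $\pi^{y_i}$.

Each signed sum of the coordinates of $w$ is $N(0,\tau)$. A union bound over the $2^K$ sign patterns therefore gives
$$R(\tau)\le\eta+2^Ke^{-t^2/(2\tau)}=\eta+2^Kn^{-t^2/16}.$$
The claim follows from (4), with $c=t^2/16$.

(c) Let $k$ and $l$ attain the minimum in the definition of $\omega^*$, and put $t=(\omega-\omega^*)/2$. The adversary marks each vertex of class $k$ or $l$ independently with probability $t$.

In each marked column $i$, it turns entry $(j,i)$ into a Bernoulli variable with mean $\{V(y_j,k)+V(y_j,l)\}/2$. It does so independently across entries, by the monotone coupling. This changes the entry with probability $|V(y_j,k)-V(y_j,l)|/2$. It then sets the rows of all marked vertices to zero.

By Hoeffding's inequality, with probability tending to one at most $(\omega^*+t+o(1))n\le\omega n$ entries change in each column. If the budget would be exceeded, the adversary does nothing, which alters error probabilities by $o(1)$.

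Under the construction without this cutoff, the row of a marked vertex $i$ is zero, and its column has the same law whether $y_i=k$ or $y_i=l$. Given the marks, the graph and all other labels, the odds of these two values are still $\rho_k:\rho_l$. Every classifier therefore has expected error at least $t\min(\rho_k,\rho_l)-o(1)$. ∎
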